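# Gram–Schmidt in service of random features: a short proof, and a correction, of the spectral equivalent for Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Tiomoko Ali, Liao and Couillet, which approximates in operator norm the centered random features kernel of a high-dimensional Gaussian mixture. Our proof does not expand the entries of the kernel. Up to a multiple of the identity, the approximating matrix is the Gram matrix of explicit quadratic functions of the weights, and Gram–Schmidt orthogonalization barely moves the rest of the features. The argument gives almost sure convergence and needs no regularity of the activation. For activations of at most quadratic growth, it needs only four moments of the weights. It also shows that the theorem is false as printed: a bounded-rank term involving the third and fourth cumulants of the weights is missing. We give a counterexample and prove the corrected statement. Under a growth condition that keeps the kernel finite, this yields the printed conclusion in every case where it is true.

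## 1 Introduction

A random features map with activation $\sigma$ and random weights $w\in\mathbb R^p$ approximates the kernel

$$\kappa(x,y)=\mathbb E_w[\sigma(w^{\mathsf T}x)\,\sigma(w^{\mathsf T}y)].$$

Many methods built on these features are governed by the centered matrix

$$K=P\,\{\kappa(x_i,x_j)\}_{i,j=1}^n\,P,\qquad P=I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^{\mathsf T}.$$

For Gaussian mixture data with $n$ and $p$ comparable, Theorem 1 of Tiomoko Ali, Liao and Couillet (2022), cited below as [TLC], asserts that $\|K-\tilde K\|\to0$. The matrix $\tilde K$ is explicit and does not depend on the law of the i.i.d. entries of $w$. This is the basis of their ternary random features.

The proof in [TLC] replaces each pair $(w^{\mathsf T}x_i,w^{\mathsf T}x_j)$ by a Gaussian pair, expands $\kappa(x_i,x_j)$ into more than a dozen terms, and reassembles these into matrices. The reassembly needs entrywise accuracy $o(1/p)$, while the Gaussian replacement is justified only up to $o(1)$. A term of order $1/p$ is in fact lost there.

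We work instead with the features $\sigma(w^{\mathsf T}x_i)$, viewed as independent random vectors in the Hilbert space of square-integrable functions of $w$. For fixed $w$, the variable $w^{\mathsf T}x_i$ is *exactly* Gaussian, because the data are. No approximation of the law of a pair is then needed.

### 1.1 Contributions

1. We prove the spectral equivalent, with its missing term, for general i.i.d. weights and Borel activations (Theorem 1). The proof consists of an exact Gram identity, two moment bounds and a Gram–Schmidt lemma. It uses no bivariate central limit theorem, no Edgeworth expansion and no estimate on Hadamard powers of the data Gram matrix.
2. We deduce the statement of [TLC] whenever the extra term vanishes (Corollary 1). This includes ternary weights of sparsity $2/3$, for all the mixtures considered.
3. We show directly that the extra term cannot be omitted (Proposition 1).

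### 1.2 Related work

**Entrywise expansions.** Linearization of kernel matrices by Taylor expansion goes back to El Karoui (2010), and for mixtures to Couillet and Benaych-Georges (2016). Liao and Couillet (2018) obtained $\tilde K$ for Gaussian weights and a list of activations whose kernels have closed forms. Gu et al. (2022) state a multilayer extension of [TLC].

**Shorter routes to linearization.** For Gaussian weights and unit-norm data, a Hermite expansion in $w$ gives a short argument; see Wang and Zhu (2023). It is not available for other laws of $w$. Kaushik et al. (2025) replace trace computations by decoupling and the noncommutative Khintchine inequality. Their bounds hold in expectation and take estimates on the kernel as input, and such estimates are the difficulty here. The principle that the high-degree part of a kernel acts as a multiple of the identity is well known; see Mei et al. (2022). Our version of it, Lemma 3, uses the exponential trace method of Ahlswede and Winter (2002).

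**Dependence on the law of the weights.** Louart et al. (2018, Eq. (5)) computed $\kappa$ for quadratic $\sigma$ and pointed out its dependence on the third and fourth moments. They also observed that $\pm1$ weights can fail on a mixture that Gaussian weights separate. Our counterexample follows their observation, and Theorem 1 quantifies the effect for general $\sigma$.

### 1.3 Notations and organization of the article

We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The vector $\operatorname{diag}(B)$ is the diagonal of $B$, and $\xi\sim\mathcal N(0,1)$. The space $H$ is $L^2$ of the law of $w$, with $\langle f,g\rangle=\mathbb E_w[fg]$. Vectors $s_1,\dots,s_n\in H$ are the columns of an operator $S:\mathbb R^n\to H$, whose Gram matrix is $S^*S$. Constants in $\lesssim$ and $O(\cdot)$ depend neither on $n$ nor on the data index.

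Section 2 gives the model, Section 3 the result and Section 4 the counterexample. The complete proof of the theorem is in Sections A.2 and A.3.

## 2 System settings

The columns of $X=[x_1,\dots,x_n]$ are independent, and independent of $w$. They fall into a fixed number $L$ of classes, of sizes $n_1,\dots,n_L$. In class $a$,

$$x_i=\mu_a/\sqrt p+z_i,\qquad z_i\sim\mathcal N(0,C_a/p).$$

Put $C^\circ=\sum_a\frac{n_a}{n}C_a$, $C_a^\circ=C_a-C^\circ$ and $\tau=\operatorname{tr}C^\circ/p$.

**Assumption 1 (Growth rates).** As $n\to\infty$, we have $p/n\to c\in(0,\infty)$, $n_a/n\to c_a\in(0,1)$ and $\tau\to\bar\tau\in(0,\infty)$. The quantities $\|\mu_a\|$, $\|C_a\|$ and $t_a=\operatorname{tr}C_a^\circ/\sqrt p$ are bounded.

**Assumption 2 (Weights).** The entries of $w$ are i.i.d. from a fixed law with mean $0$, variance $1$ and finite fourth moment. We write $m_j=\mathbb E w_1^j$.

**Assumption 3 (Activation).** The function $\sigma$ is Borel, and $|\sigma(t)|\lesssim(1+|t|)^k$ for some $k\ge2$ such that $\mathbb E|w_1|^{2k}<\infty$.

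Assumptions 1 and 2 are those of [TLC]. Assumption 3 drops their differentiability requirement and adds a growth condition. Some such condition is needed for $K$ to exist; Section A.1 explains this and also treats faster growth. The case $k=2$ asks nothing more of the weights. It covers ReLU, sign, ternary, trigonometric and quadratic activations.

The Gaussian average $\Psi(u,v)=\mathbb E\,\sigma(u+\sqrt v\,\xi)$ is smooth for $v>0$ and satisfies $\partial_v\Psi=\frac12\partial_u^2\Psi$, as one sees by differentiating the Gaussian density. Set

$$(\alpha_0,\alpha_1,\alpha_2)=(\Psi,\partial_u\Psi,\partial_v\Psi)(0,\tau).$$

Thus $\alpha_1=\mathbb E\sigma'(\sqrt\tau\xi)$ and $\alpha_2=\frac12\mathbb E\sigma''(\sqrt\tau\xi)$ in the sense of distributions. The coefficients of [TLC] are

$$d_0=\mathbb E\sigma^2(\sqrt\tau\xi)-\alpha_0^2-\tau\alpha_1^2,\qquad d_1=\alpha_1^2,\qquad d_2=\alpha_2^2.$$

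## 3 Main result

Let $J\in\{0,1\}^{n\times L}$ be the matrix of class indicators. Let $t=(t_a)_a$, $T_{ab}=\operatorname{tr}(C_aC_b)/p$ and $\phi_i=\|z_i\|^2-\mathbb E\|z_i\|^2$. The equivalent proposed in [TLC] is

$$\tilde K=P\big(d_1X^{\mathsf T}X+d_2VAV^{\mathsf T}+d_0I_n\big)P,\qquad V=[J/\sqrt p,\ \phi],\qquad A=\begin{bmatrix}tt^{\mathsf T}+2T&t\\ t^{\mathsf T}&1\end{bmatrix}.$$

Let $D\in\mathbb R^{p\times n}$ have $i$-th column $\operatorname{diag}(C_a^\circ)/p$ when $x_i$ is in class $a$.

**Theorem 1 (Asymptotic equivalent of $K$).** *Under Assumptions 1–3, $\|K-\tilde K-\Delta\|\to0$ almost surely, where*

$$\Delta=m_3\,\alpha_1\alpha_2\,\big(PX^{\mathsf T}D+D^{\mathsf T}XP\big)+(m_4-3)\,\alpha_2^2\,D^{\mathsf T}D.$$

The formula has a simple origin. For $x_i$ in class $a$, consider the function of $w$

$$s_i=\alpha_1\,w^{\mathsf T}x_i+\alpha_2\Big(\frac{w^{\mathsf T}C_aw}{p}-\tau+\phi_i\Big).\tag{1}$$

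Then, with no error term,

$$\tilde K+\Delta=P\,(S^*S+d_0I_n)\,P.\tag{2}$$

It remains to show that the residuals $\sigma(w^{\mathsf T}x_i)-\alpha_0-s_i$ behave like vectors of squared length $d_0$ that are orthogonal to each other and to all the $s_j$. After a negligible part is removed, a residual has mean square $O(p^{-3/2})$ in each fixed direction of $H$. Orthogonalizing it deletes only $O(p)$ directions, so it hardly changes.

**Corollary 1 (When the law of the weights is irrelevant).** *Under Assumptions 1–3, $\|K-\tilde K\|\to0$ almost surely if and only if $\|\Delta\|\to0$ almost surely. Each of the following is sufficient:*

1. *$\|\operatorname{diag}(C_a^\circ)\|^2=o(p)$ for every $a$;*
2. *$d_2\to0$, which holds when $\sigma$ is odd;*
3. *$m_3=0$ and $m_4=3$.*

*For symmetric ternary weights, equal to $0$ with probability $\epsilon$ and to $\pm(1-\epsilon)^{-1/2}$ otherwise,*

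$$\Delta=\frac{3\epsilon-2}{1-\epsilon}\,d_2\,D^{\mathsf T}D.$$

The synthetic experiments of [TLC] use $C_a=(1+O(p^{-1/2}))I_p$. They satisfy condition 1, so the correction is not visible there. For general covariances, the sparsity $\epsilon=2/3$ cancels it. This is the law that Achlioptas (2003) used for random projections.

## 4 A counterexample to the uncorrected statement

**Proposition 1.** *Let $n=p$ be even. Take two classes of equal size with zero means and*

$$C_1=\begin{bmatrix}2I_{p/2}&0\\0&0\end{bmatrix},\qquad C_2=\begin{bmatrix}0&0\\0&2I_{p/2}\end{bmatrix}.$$

*Let $w$ be uniform on $\{\pm1\}^p$, and let $\sigma$ satisfy Assumption 3 with $d_2>0$ (for example $t^2$, $\cos t$ or ReLU). Then $\|K-\tilde K\|$ does not tend to $0$, even in probability.*

*Proof.* Here $\tau=1$, $t=0$ and $T=2I_2$. Let $b=J(1,-1)^{\mathsf T}/\sqrt n$, a unit vector with $Pb=b$. Since $Xb\sim\mathcal N(0,I_p/p)$, almost surely

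$$b^{\mathsf T}\tilde Kb=d_0+d_1\|Xb\|^2+d_2\big(2+(b^{\mathsf T}\phi)^2\big)\ge d_0+d_1+2d_2-o(1).$$

For every $w\in\{\pm1\}^p$, the variables $w^{\mathsf T}x_i$ are i.i.d. $\mathcal N(0,1)$. As $\sum_ib_i=0$,

$$\mathbb E[b^{\mathsf T}Kb]=\mathbb E\Big(\sum_ib_i\,\sigma(w^{\mathsf T}x_i)\Big)^2=\operatorname{Var}\sigma(\xi)=d_0+d_1.$$

Since $b^{\mathsf T}Kb\ge0$, convergence of $\|K-\tilde K\|$ to $0$ in probability would contradict Fatou's lemma. ∎

The three example activations satisfy all the hypotheses of [TLC], and these weights are their ternary weights with $\epsilon=0$.

## 5 Conclusion

The spectral equivalent of the random features kernel is a Gram matrix plus a multiple of the identity, and it can be derived in that form directly from the features. The law of the weights enters only through the covariances of linear and quadratic forms in $w$. The equivalent is therefore determined by four moments of the weights. Two moments suffice when the class covariances have nearly equal diagonals.

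## A Appendix

### A.1 Notes on the working assumptions

**Remark 1 (A growth condition is needed).** The hypotheses of [TLC] allow $\sigma(t)=t^3$ together with $\mathbb Ew_1^6=\infty$. In that case $\kappa(x,x)=\infty$ for every $x\ne0$. More generally, for $\sigma(t)=|t|^k$, the moment in Assumption 3 is exactly what makes $K$ finite.

**Remark 2 (Faster growth).** Theorem 1 also holds if Assumption 3 is replaced by the following: $\sigma$ is Borel and locally bounded, $w_1$ has all moments, and for some $\eta>0$,

$$\mathbb E\sigma^2(\sqrt{\bar\tau+\eta}\,\xi)<\infty,\qquad \sup_p\ \sup_{\|b\|^2\le\bar\tau+\eta}\mathbb E|\sigma(w^{\mathsf T}b)|^{2+\eta}<\infty.$$

This covers $\sigma=\exp$ with sub-Gaussian weights. The proof below changes in three places.

- In the definition of $G$, replace $\tau/2$ by a small constant. The first bound then controls $\mathbb E\sigma^2(u+\sqrt v\xi)$ and the derivatives of $\Psi$ on $G$.
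- Lemma 1 holds for every $k$, so $\mathbb P(G^c)$ decays faster than any power of $p$. Hölder's inequality and the second bound give $\max_i\|e_i1_{G^c}\|_H^2=o(1/p)$ almost surely in Step 2.
- The second bound supplies the uniform integrability in Lemma 2 for the two functions to which Step 4 applies it.

### A.2 Auxiliary results and proofs

Besides Lindeberg's central limit theorem, we use four textbook facts.

- *Burkholder's inequality.* Martingale differences satisfy $\|\sum_l\zeta_l\|_q^2\le c_q\sum_l\|\zeta_l\|_q^2$ for $q\ge2$. In particular $\|w^{\mathsf T}b\|_{2k}\lesssim\|b\|$.
- *Gaussian concentration.* An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $s$ with probability at most $e^{-s^2/(2\ell^2)}$.
- *Golden–Thompson.* For symmetric matrices, $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$.
- *Hermite orthogonality.* If $\xi,\xi'$ are jointly Gaussian and standard with correlation $\rho$, the orthonormal Hermite polynomials satisfy $\mathbb E[\mathrm h_l(\xi)\mathrm h_{l'}(\xi')]=\rho^l1_{l=l'}$.

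The usual Gaussian tail bounds give $\|\phi_i\|_q=O(p^{-1/2})$ for every $q$ and, almost surely,

$$\|X\|=O(1),\qquad\max_{l,i}|X_{li}|\to0,\qquad\max_i|\phi_i|\to0,\qquad\max_i\big|\|x_i\|^2-\bar\tau\big|\to0.\tag{3}$$

For symmetric $B,B'$, expanding the products gives

$$\begin{aligned}\operatorname{Cov}(w^{\mathsf T}b,\,w^{\mathsf T}Bw)&=m_3\,b^{\mathsf T}\operatorname{diag}(B),\\ \operatorname{Cov}(w^{\mathsf T}Bw,\,w^{\mathsf T}B'w)&=2\operatorname{tr}(BB')+(m_4-3)\operatorname{diag}(B)^{\mathsf T}\operatorname{diag}(B').\end{aligned}\tag{4}$$

For $x_i$ in class $a$ and fixed $w$, we have $w^{\mathsf T}x_i\sim\mathcal N(u,v)$, where

$$u=w^{\mathsf T}\mu_a/\sqrt p,\qquad v=w^{\mathsf T}C_aw/p.$$

Put $\delta=|u|+|v-\tau|$. We suppress the dependence of $u,v,\delta$ on the class.

**Lemma 1 (Uniform integrability).** *The families $\{|w^{\mathsf T}b|^{2k}:p\ge1,\ \|b\|\le1\}$ and $\{(\sqrt p\,\delta)^k\}_p$ are uniformly integrable. In particular $\mathbb E\delta^2=O(1/p)$.*

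*Proof.* Let $\zeta_l$ be i.i.d., centered and in $L^q$, with $q\ge2$. Split $\zeta_l$ into a bounded centered part and a centered part of small $L^q$ norm. By Burkholder's inequality, uniformly in $\|b\|\le1$, the sum $\sum_lb_l\zeta_l$ splits into a part bounded in $L^{2q}$ and a part small in $L^q$. So its $q$-th absolute power is uniformly integrable. Taking $\zeta_l=w_l$ gives the first claim.

With $C=C_a$,

$$\sqrt p\,\delta\le|w^{\mathsf T}\mu_a|+|t_a|+\frac1{\sqrt p}\Big|\sum_lC_{ll}(w_l^2-1)\Big|+\frac2{\sqrt p}\Big|\sum_lw_l\sum_{j<l}C_{jl}w_j\Big|.$$

The third term is covered by $\zeta_l=w_l^2-1$ and $q=k$. The others are bounded in $L^{2k}$. For the last one, apply Burkholder's inequality twice and use $\|C\|_F^2=O(p)$. ∎

**Lemma 2 (One-dimensional limit).** *If $f$ is Borel and $|f(t)|\lesssim(1+|t|)^{2k}$, then almost surely*

$$\max_i\big|\mathbb E_wf(w^{\mathsf T}x_i)-\mathbb Ef(\sqrt{\bar\tau}\xi)\big|\to0.$$

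*Proof.* Fix data satisfying (3). Along any sequence $i=i(n)$, Lindeberg's theorem gives $w^{\mathsf T}x_i\Rightarrow\mathcal N(0,\bar\tau)$. With Lemma 1, this proves the claim when $f$ is continuous almost everywhere. That case suffices for every piecewise continuous activation.

For general Borel $f$, Lemma 1 lets us assume that $f$ is bounded with compact support. By Lusin's theorem, $f$ agrees with a continuous function having the same bound, outside a Borel set $B$ of Lebesgue measure at most $\varepsilon$. So it suffices to show that $\beta(x_i):=\mathbb P_w(w^{\mathsf T}x_i\in B)$ is $O(\varepsilon)$ for all $i$ and all large $n$, almost surely.

Take independent copies $w^{(1)},\dots,w^{(M)}$ of $w$, with $M=\lceil\sqrt p\rceil$, and put $\zeta_l=x_i^{\mathsf T}w^{(l)}$. For fixed weights, $\zeta_l$ given $\zeta_1,\dots,\zeta_{l-1}$ is Gaussian with variance

$$v_l=\|(I-\Pi)C_a^{1/2}w^{(l)}\|^2/p,$$

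where $\Pi$ projects onto the span of the $C_a^{1/2}w^{(j)}$ with $j<l$. Given the earlier weights, $v_l$ has mean $\tau+O(p^{-1/2})$ and, by (4), variance $O(1/p)$. Hence for large $n$, the event $v_l<\tau/2$ has conditional probability at most $\varepsilon$. Therefore

$$\mathbb E\,(\beta(x_i)-\varepsilon)_+^M\le\mathbb P\big(\zeta_l\in B\text{ and }v_l\ge\tau/2\text{ for all }l\big)\le\big(\varepsilon/\sqrt{\pi\tau}\big)^M.$$

The left inequality follows by fixing $x_i$ and revealing the weights one at a time. The right one follows by fixing the weights and bounding each conditional density. So $\beta(x_i)>\varepsilon+2\varepsilon/\sqrt{\pi\tau}$ has probability at most $2^{-M}$. A union bound and Borel–Cantelli finish the proof. ∎

**Lemma 3 (Gram–Schmidt).** *Let $H_0\subset H$ be a deterministic subspace of dimension $O(p)$. For $j\le n$, let $r_j\in H$ be a measurable function of $x_j$. Suppose that:*

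*(a) $\mathbb E\langle h,r_j\rangle^2\lesssim p^{-3/2}\|h\|_H^2$, uniformly over deterministic $h\in H$;*

*(b) for every $\varepsilon>0$ there is a Lipschitz $\psi:\mathbb R\to\mathbb R$ such that, almost surely, $\max_j\|r_j-\psi(w^{\mathsf T}x_j)\|_H\le\varepsilon$ for all large $n$.*

*Then $R=R^\perp+Y$, where the columns of $R^\perp$ are orthogonal to each other and to $H_0$, and $\|Y\|\to0$ almost surely.*

*Proof.* Let $\Pi_j$ project onto $H_0+\operatorname{span}(r_1,\dots,r_{j-1})$. Set $y_j=\Pi_jr_j$ and $r_j^\perp=r_j-y_j$. These $r_j^\perp$ have the required orthogonality.

Apply Gram–Schmidt to a basis of $H_0$ followed by $r_1,\dots,r_n$, recording a zero vector whenever the span does not grow. In the resulting coordinates, $y_j$ is a vector of $\mathbb R^N$, where $N=\dim H_0+n=O(p)$. Its entries are the inner products of $r_j$ with the basis vectors built before $r_j$, followed by zeros. Those basis vectors depend only on $x_1,\dots,x_{j-1}$. Writing $\mathbb E_j$ for expectation given these data, (a) yields

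$$\mathbb E_j[y_jy_j^{\mathsf T}]\preceq O(p^{-3/2})\,I_N.\tag{5}$$

*Each column is small.* Fix $\varepsilon$ and take $\psi$ from (b). Condition on $x_1,\dots,x_{j-1}$. The function $x\mapsto\|\Pi_j\psi(w^{\mathsf T}x)\|_H$ has Lipschitz constant at most that of $\psi$, because $\|w^{\mathsf T}(x-x')\|_H=\|x-x'\|$. By (5), $\mathbb E_j\|y_j\|^2=O(p^{-1/2})$. By (b) and independence, $\|r_j-\psi(w^{\mathsf T}x_j)\|_H>\varepsilon$ has conditional probability $o(1)$, uniformly in $j$.

So for large $n$, the conditional median of $\|\Pi_j\psi(w^{\mathsf T}x_j)\|_H$ is at most $2\varepsilon$. Since $x_j$ has covariance of norm $O(1/p)$, Gaussian concentration shows that this variable exceeds $3\varepsilon$ with probability exponentially small in $p$. By Borel–Cantelli and (b), eventually $\max_j\|y_j\|\le4\varepsilon$. Hence $\max_j\|y_j\|\to0$ almost surely.

*The columns do not align.* Let $B_j=\varepsilon^{-2}y_jy_j^{\mathsf T}1_{\|y_j\|\le\varepsilon}$ and $\theta=\frac12\log p$. Since $0\preceq B_j\preceq I$, we have $e^{\theta B_j}\preceq I+\sqrt p\,B_j$. By (5), for fixed $\varepsilon$,

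$$\mathbb E_je^{\theta B_j}\preceq(1+O(1/p))\,I.$$

Applying Golden–Thompson and conditioning, for $j=n,\dots,1$ in turn, gives

$$\mathbb E\operatorname{tr}e^{\theta\sum_jB_j}\le N(1+O(1/p))^n=O(p).$$

Thus $\mathbb P(\|\sum_jB_j\|\ge6)=O(p^{-2})$, which is summable. Almost surely, all the indicators equal $1$ for large $n$, so $\limsup\|Y\|^2\le6\varepsilon^2$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.3 Proof of Theorem 1

Let $G=\{w:\delta\le\tau/2\}$. For large $n$ and $w\in G$, the point $(u,v)$ lies in a fixed compact subset of $\mathbb R\times(0,\infty)$. With $s_i$ as in (1), define $r_i$ and $e_i$ by

$$r_i=1_G\big(\sigma(w^{\mathsf T}x_i)-\Psi(u,v)-\alpha_1w^{\mathsf T}z_i-\alpha_2\phi_i\big),\qquad\sigma(w^{\mathsf T}x_i)=\alpha_0+s_i+r_i+e_i.$$

Let $S,R,E$ be the corresponding operators. Centering removes the constant $\alpha_0$, so

$$K=P\,(S+R+E)^*(S+R+E)\,P.\tag{6}$$

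**Step 1: the Gram matrix of $S$.** Let $x_i,x_j$ be in classes $a,b$, and let $D_0$ have columns $\operatorname{diag}(C_a)/p$, so that $D_0P=D$. We have $\mathbb E_ws_i=\alpha_2(t_a/\sqrt p+\phi_i)$. By (4),

$$\begin{aligned}\langle s_i,s_j\rangle={}&d_1x_i^{\mathsf T}x_j+d_2\Big[\Big(\frac{t_a}{\sqrt p}+\phi_i\Big)\Big(\frac{t_b}{\sqrt p}+\phi_j\Big)+\frac{2T_{ab}}p\Big]\\&+m_3\alpha_1\alpha_2\,(X^{\mathsf T}D_0+D_0^{\mathsf T}X)_{ij}+(m_4-3)\alpha_2^2\,(D_0^{\mathsf T}D_0)_{ij}.\end{aligned}$$

The square bracket is $(VAV^{\mathsf T})_{ij}$. This proves (2).

If $\zeta_1,\dots,\zeta_n$ are independent with $\|\zeta_i\|_4=O(1/p)$, their centered sum has fourth moment $O(p^{-2})$. Hence

$$\textstyle\sum_i(\zeta_i-\mathbb E\zeta_i)\to0\quad\text{almost surely}.\tag{7}$$

Taking $\zeta_i=\phi_i^2$ gives $\|\phi\|=O(1)$. Since $\|X\|$, $\|A\|$ and $\|D_0\|_F$ are also bounded, $\|S\|=O(1)$ almost surely.

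**Step 2: $E$ is negligible.** On $G$, Taylor's formula for $\Psi$ gives

$$e_i=\Psi(u,v)-\alpha_0-\alpha_1u-\alpha_2(v-\tau)=O(\delta^2).$$

Off $G$, we have $|e_i|\lesssim1+|w^{\mathsf T}x_i|^k+v+|\phi_i|$ and $1+v\lesssim\delta$. Integrating over $x_i$ at fixed $w\notin G$ gives

$$(\mathbb E_xe_i^8)^{1/4}\lesssim1+|u|^{2k}+v^k\lesssim|u|^{2k}+\delta^k.$$

By Minkowski's integral inequality,

$$p\,\big\|\,\|e_i\|_H^2\big\|_4\lesssim\mathbb E\big[(\sqrt p\,\delta)^2\,\delta^21_G\big]+\mathbb E\big[(\sqrt p\,\delta)^k1_{G^c}\big]+p\,\mathbb E|u|^{2k}.$$

The first two terms tend to $0$ by Lemma 1, because $\delta^21_G$ and $1_{G^c}$ are bounded and tend to $0$ in probability. The third is $O(p^{1-k})$. By (7), $\|E\|^2\le\sum_i\|e_i\|_H^2\to0$ almost surely.

**Step 3: the $r_i$ satisfy hypothesis (a) of Lemma 3.** Drop the index $i$. For fixed $w\in G$, expand in Hermite polynomials of the standard Gaussian variable $w^{\mathsf T}z/\sqrt v$:

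$$\sigma(w^{\mathsf T}x)=\Psi(u,v)+\beta_1\,w^{\mathsf T}z+\beta_2\big((w^{\mathsf T}z)^2-v\big)+g(w).$$

Here $(\beta_1,\beta_2)=(\partial_u\Psi,\partial_v\Psi)(u,v)$, so $\beta_l-\alpha_l=O(\delta)$. The remainder $g(w)$ contains only degrees three and higher, and $\mathbb E_xg(w)^2\lesssim1$. Thus, on $G$,

$$r=(\beta_1-\alpha_1)\,w^{\mathsf T}z+(\beta_2-\alpha_2)\,\phi+\beta_2\big((w^{\mathsf T}z)^2-v-\phi\big)+g.$$

Since $r$ vanishes off $G$, we may take $h$ supported on $G$, with $\|h\|_H=1$. We pair $h$ with each of the four terms.

1. The first pairing is $b^{\mathsf T}z$, where $b=\mathbb E_w[h(\beta_1-\alpha_1)w]$. By Hölder's inequality and $\mathbb E[\delta^41_G]\lesssim\mathbb E\delta^2$,
$$\|b\|^2=\mathbb E_w[h(\beta_1-\alpha_1)\,w^{\mathsf T}b]\lesssim\|\delta1_G\|_4\,\|w^{\mathsf T}b\|_4\lesssim p^{-1/4}\|b\|.$$
Its mean square is therefore $O(\|b\|^2/p)=O(p^{-3/2})$.

2. The second has mean square $\langle h,\beta_2-\alpha_2\rangle^2\,\mathbb E\phi^2\lesssim\mathbb E\delta^2/p=O(p^{-2})$.

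3. The third is $z^{\mathsf T}Bz-\mathbb E[z^{\mathsf T}Bz]$, where $B=\mathbb E_w[h\beta_2(ww^{\mathsf T}-I)]$. By Cauchy–Schwarz and (4),
$$\|B\|_F^2=\mathbb E_w[h\beta_2(w^{\mathsf T}Bw-\operatorname{tr}B)]\lesssim\|B\|_F.$$
Its mean square is therefore $2\|C_a^{1/2}BC_a^{1/2}\|_F^2/p^2=O(p^{-2})$.

4. For $w,w'\in G$, the correlation of $w^{\mathsf T}z$ and $w'^{\mathsf T}z$ is $O(|w^{\mathsf T}C_aw'|/p)$. Hermite orthogonality and Cauchy–Schwarz give $|\mathbb E_x[g(w)g(w')]|\lesssim|w^{\mathsf T}C_aw'/p|^3$. Let $w'$ be an independent copy of $w$. Using $2|h(w)h(w')|\le h(w)^2+h(w')^2$ and symmetry,
$$\mathbb E_x\langle h,g\rangle^2\lesssim\mathbb E_w\Big[h(w)^2\,\mathbb E_{w'}\Big|\frac{w^{\mathsf T}C_aw'}p\Big|^3\Big]\lesssim\mathbb E_w\Big[h(w)^2\,\frac{\|C_aw\|^3}{p^3}\Big]\lesssim p^{-3/2}.$$
The last bound holds because $\|C_aw\|^2\le\|C_a\|\,pv\lesssim p$ on $G$.

Summing the four bounds proves (a).

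**Step 4: conclusion.** Let $\bar\alpha_l=\lim\alpha_l$ and $\bar\sigma(t)=\sigma(t)-\bar\alpha_0-\bar\alpha_1t$, so that $\mathbb E\bar\sigma^2(\sqrt{\bar\tau}\xi)=\lim d_0$. By the definitions,

$$r_i-\bar\sigma(w^{\mathsf T}x_i)=(\bar\alpha_0-\alpha_0)+(\bar\alpha_1-\alpha_1)\,w^{\mathsf T}x_i-\alpha_2(v-\tau+\phi_i)-e_i.$$

By (3), Lemma 1 and Step 2, this tends to $0$ in $H$, uniformly in $i$ and almost surely. Lemma 2 with $f=\bar\sigma^2$ then gives

$$\max_i\big|\|r_i\|_H^2-d_0\big|\to0.\tag{8}$$

Lipschitz functions are dense in $L^2(\mathcal N(0,\bar\tau))$. Choose a Lipschitz $\psi$ with $\mathbb E(\bar\sigma-\psi)^2(\sqrt{\bar\tau}\xi)<\varepsilon^2$. Lemma 2 with $f=(\bar\sigma-\psi)^2$ gives hypothesis (b) of Lemma 3.

Apply Lemma 3 to

$$H_0=\operatorname{span}\{1,\ w_1,\dots,w_p,\ w^{\mathsf T}C_1w,\dots,w^{\mathsf T}C_Lw\},$$

which contains every $s_i$. Orthogonality gives

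$$(S+R^\perp)^*(S+R^\perp)=S^*S+(R^\perp)^*R^\perp,$$

and the last matrix is diagonal. By (8) and $\|Y\|\to0$, it differs from $d_0I_n$ by $o(1)$ in operator norm. Finally, $S+R^\perp$ has bounded norm, and it differs from $S+R+E$ by $Y+E$, whose norm tends to $0$. By (6) and (2), almost surely,

$$\|K-\tilde K-\Delta\|=\|K-P(S^*S+d_0I_n)P\|\to0.\qquad∎$$

### A.4 Proof of Corollary 1

The equivalence follows from Theorem 1 and the triangle inequality. The quantities $\alpha_1$, $\alpha_2$, $\|X\|$ and

$$\|D\|_F^2=p^{-2}\sum_an_a\|\operatorname{diag}(C_a^\circ)\|^2$$

are almost surely bounded. Condition 1 gives $\|D\|\to0$, condition 2 gives $\alpha_2\to0$, and condition 3 gives $\Delta=0$. For ternary weights, $m_3=0$ and $m_4=1/(1-\epsilon)$, which yields the stated formula. ∎
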